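# The minimal order of a distributed observer that depends continuously on the sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear time-invariant plant of order $n$ that is observed by $N$ local observers on a strongly connected directed graph. Each local observer forms its estimate linearly from its own state and measurement. For fixed, jointly observable output matrices $C_i$ of rank $p_i$, total order $Nn-\sum_i p_i$ is known to suffice. We ask which order is needed if the gains must be continuous functions of the output matrices and the errors must decay faster than every plant mode. For any jointly observable family with constant ranks, we show that local orders $q_i$ are attainable if and only if each vector bundle $\ker C_i$ embeds in the trivial bundle of rank $q_i$. The gains are then given in closed form. We apply this to the family of all jointly observable sensors of given sizes and ranks, assuming that the ranks make no node indispensable. A node with $1\le p_i<n/2$ linearly independent outputs then needs all $n$ states, unless $n=4$ or $n=8$, where it can save exactly one. For $n/2\le p_i\le n-2$ independent outputs we obtain bounds only.

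## I. Introduction

Over the past decade, distributed observers have become a standard tool for estimating the state of a plant whose sensors are spread over a network. No node needs to be able to reconstruct the state alone. Instead, each node runs a local observer and corrects it with the estimates of its neighbours.

Observers with augmented states were obtained in [2], [3] by methods from decentralized control. The designs in [4], [5], [6] separate the part of the state that a node can observe from the part that it must learn from the network. The recent work [7] makes this separation in Jordan coordinates. In all these papers the gains are computed for one fixed set of sensors.

For a single observer, Luenberger showed that an output of rank $p$ allows $p$ states to be removed [8]. Han, Trentelman, Wang and Shen [1] extended this to networks. They considered the plant

$$
\dot x=Ax,\qquad y_i=C_ix,\quad i=1,\dots,N, \tag{1}
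$$

with $x\in\mathbb R^n$ and $C_i\in\mathbb R^{m_i\times n}$ of rank $p_i$. Under joint observability and strong connectivity, they attained any convergence rate with total order $Nn-\sum_i p_i$. Their procedure begins by choosing, at each node, an orthogonal basis adapted to $\ker C_i$ and to the local unobservable subspace.

We ask whether this order can be kept when the gains have to depend continuously on the matrices $C_i$. Continuity is needed whenever gains are interpolated or scheduled over sensor orientations. There are two possible obstacles: the local unobservable subspaces jump even when the ranks are constant, and $\ker C_i$ may have no continuous basis.

We show that the first obstacle can always be removed, whereas the second can cancel the whole reduction. For example, take a cyclic plant and $N\ge2$ scalar sensors, and require the errors to decay faster than every plant mode. Then the least order of a continuous design for all jointly observable choices of nonzero sensors is $N(n-1)$ if $n\in\{2,4,8\}$, and $Nn$ for every other $n\ge2$. Giving the nodes more outputs saves nothing further, as long as each has fewer than $n/2$.

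For centralized systems, Riccati gains are known to depend analytically on the data [9], while continuous canonical forms generally do not exist [10]. The earlier result closest to ours is the classical list of dimensions in which a full rank matrix can be completed continuously to a *square* invertible one. This list was used in [11] to change the coordinates of nonlinear observers. In our problem it concerns local order exactly $n-p_i$. We have to exclude the intermediate orders as well, and to construct continuous distributed gains for the orders that remain.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*Notation:* We write $\mathrm{col}$ and $\mathrm{diag}$ for stacked and block diagonal matrices, and put $C=\mathrm{col}(C_1,\dots,C_N)$. The Moore–Penrose inverse $M^\dagger$ is a real analytic function of $M$ on matrices of fixed rank. For a unit vector $v$, we write $H_v=I-2vv^T$.

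The graph $\mathcal G$ has weights $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ receives from node $j$. Its Laplacian is $\mathcal L$. Throughout, $\mathcal G$ is fixed and strongly connected.

**Lemma 1** (see [1, Lemmas 1 and 4])**.** *There is a positive row vector $r$ with $r\mathcal L=0$. With $R=\mathrm{diag}\{r_1,\dots,r_N\}$, the matrix $\hat{\mathcal L}=R\mathcal L+\mathcal L^TR$ is positive semidefinite, and its kernel is spanned by $\mathbf 1_N$.*

We also need some topology. Let $\mathrm{St}(q,k)$ be the Stiefel manifold of $q\times k$ matrices with orthonormal columns. It is $(q-k-1)$-connected. Let $\mathbb P^q$ be real projective space, and put $\mathbb P^q_s=\mathbb P^q/\mathbb P^{s-1}$ for $1\le s\le q$. If $u$ generates $H^1(\mathbb P^q;\mathbb F_2)$, then the reduced mod 2 cohomology of $\mathbb P^q_s$ is identified with the span of $u^s,\dots,u^q$. The Steenrod squares act by

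$$
\mathrm{Sq}^l u^j=\binom jl u^{j+l}. \tag{2}
$$

A *stable map* is a map between sufficiently high suspensions. The homomorphism it induces commutes with Steenrod squares. Finally, for $n=2^{4c+d}\cdot(\text{odd})$ with $0\le d\le3$, put $\rho(n)=8c+2^d$.

**Lemma 2.**

1. *(Bott–Milnor, Kervaire [15].) For $n\ge2$, the tangent bundle of $S^{n-1}$ is trivial only if $n\in\{2,4,8\}$.*
2. *(James [16]; see also [17].) Let $1\le s<q$ and $T_0\in\mathrm{St}(q,q-s)$. The map $[w]\mapsto H_wT_0$ on $\mathbb P^{q-1}$ is constant on the subspace $\mathbb P^{s-1}$ of lines orthogonal to $\mathrm{im}\,T_0$. The induced map $\mathbb P^{q-1}_s\to\mathrm{St}(q,q-s)$ has a stable left inverse up to homotopy.*
3. *(Atiyah [18], Adams [19]; see [16].) If a stable map $S^{n-1}\to\mathbb P^{n-1}_s$ has degree one on the top cell, then $n-s\le\rho(n)$.*

### B. Problem formulation and main result

We use the local observers of [1], with the scalar coupling factors absorbed into $M_i$ and with the order left free:

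$$
\begin{aligned}
\dot z_i&=N_iz_i+L_iy_i+M_i\sum_{j=1}^N a_{ij}(\hat x_j-\hat x_i),\qquad z_i\in\mathbb R^{q_i},\\
\hat x_i&=P_iz_i+Q_iy_i .
\end{aligned} \tag{3}
$$

A *family* consists of a topological space $\Omega$ and continuous matrix functions $A(\omega),C_1(\omega),\dots,C_N(\omega)$ such that, for every $\omega\in\Omega$, $\operatorname{rank}C_i=p_i$ and $(C,A)$ is observable. The parameter $\omega$ is constant in time.

Fix $\alpha\ge0$. A *continuous design* of orders $(q_1,\dots,q_N)$ is a choice of $N_i,L_i,M_i,P_i,Q_i$, continuous in $\omega$, such that

$$
\lim_{t\to\infty}e^{\alpha t}\big(\hat x_i(t)-x(t)\big)=0 \tag{4}
$$

for all $i$, all $\omega$ and all initial states. Plant modes that already decay this fast need not be estimated. For the lower bounds we therefore assume

$$
\operatorname{Re}\lambda\ge-\alpha\quad\text{for every eigenvalue }\lambda\text{ of }A. \tag{5}
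$$

A *$q$-completion* of a matrix function $C_i(\cdot)$ is a continuous map $E:\Omega\to\mathbb R^{q\times n}$ such that $E(\omega)$ is injective on $\ker C_i(\omega)$ for all $\omega$. One exists exactly when the bundle $\ker C_i$ embeds in $\Omega\times\mathbb R^q$. Appending zero rows turns a $q$-completion into one of any larger size.

Let $\kappa(m,n,p)$ be the least $q$ for which a $q$-completion exists when the parameter is the matrix itself, ranging over all $m\times n$ matrices of rank $p$. Our main result is as follows.

**Theorem 3.** *Fix $A$ satisfying (5), and let $g$ be the largest geometric multiplicity of its eigenvalues. Fix $m_i\ge p_i$ with $1\le p_i\le n-1$, and assume that*

$$
\sum_{j\ne i}p_j\ge g\qquad\text{for all } i. \tag{6}
$$

*Let $\Omega_A$ be the set of all $(C_1,\dots,C_N)$ of these sizes and ranks for which $(C,A)$ is observable. A continuous design of orders $(q_1,\dots,q_N)$ exists on $\Omega_A$ if and only if $q_i\ge\kappa(m_i,n,p_i)$ for all $i$. For $1\le p\le n-1$, the number $\kappa=\kappa(m,n,p)$ satisfies:*

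- *(a) If $m=p<n/2$, then $\kappa=n$ for $n\notin\{4,8\}$, and $\kappa=n-1$ for $n\in\{4,8\}$.*
- *(b) If $m>p$, then $\kappa=n$.*
- *(c) If $m=p=n-1$, then $\kappa=1$.*
- *(d) If $m=p$ and $n/2\le p\le n-2$, then $2(n-p)-1\le\kappa\le n$.*

*If every node falls under (a), (b) or (c), the least orders are attained by explicit real analytic gains.*

Condition (6) says that any $N-1$ nodes can be given sensors that make the plant observable. It holds whenever $A$ is cyclic and $N\ge2$.

## III. Design of the Distributed Observer

In this section the family is arbitrary, and we suppress $\omega$. From [1] we take the block diagonal Lyapunov function, the weights $r_i$, and the idea of confining the $i$th error to $\ker C_i$. We replace the observability decomposition by a regularized Gramian. Gramian gains go back to Kleinman [12], and a weight that vanishes at the end point appears in [13]. Related gains were used for full order distributed observers in [14].

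Define

$$
\Pi_i=I-C_i^\dagger C_i,\qquad B_i=\Pi_i(A+\alpha I)\Pi_i,\qquad D_i=C_iA\Pi_i .
$$

Here $\Pi_i$ is the orthogonal projection onto $\ker C_i$. Next, put

$$
W_i=\int_0^1e^{-B_i^Tt}D_i^TD_ie^{-B_it}\,dt,\qquad
\Xi=\mathrm{diag}\{W_i+I-\Pi_i\}_{i=1}^N+\hat{\mathcal L}\otimes I_n . \tag{7}
$$

The following lemma plays the role of [1, Lemma 5].

**Lemma 4.** *The matrix $\Xi$ is positive definite.*

*Proof.* All terms of $\Xi$ are positive semidefinite. Suppose that $e^T\Xi e=0$. By Lemma 1, $e=\mathbf 1_N\otimes v$. For each $i$, the vector $v$ belongs to

$$
\mathcal U_i=\{w\in\ker C_i \mid D_iB_i^lw=0\text{ for all }l\ge0\}.
$$

This subspace is $B_i$-invariant. For $w\in\mathcal U_i$ we have $C_iAw=D_iw=0$, and hence $B_iw=(A+\alpha I)w$. So $\mathcal U_i$ is an $A$-invariant subspace of $\ker C_i$. Observability of $(C,A)$ gives $\bigcap_i\mathcal U_i=0$, and thus $v=0$. ∎

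We can now define

$$
\epsilon=\frac1{2\operatorname{tr}\Xi^{-1}},\qquad
X_i=\int_0^1(1-t)\,e^{-B_i^Tt}\big(D_i^TD_i+\epsilon I\big)e^{-B_it}\,dt . \tag{8}
$$

Note that $\Xi\ge2\epsilon I$.

**Lemma 5.** *The matrix $X_i$ is positive definite, commutes with $\Pi_i$, and satisfies*

$$
B_i^TX_i+X_iB_i\le D_i^TD_i+\epsilon I-W_i . \tag{9}
$$

*Proof.* Let $\Phi(t)=e^{-B_i^Tt}(D_i^TD_i+\epsilon I)e^{-B_it}$. This matrix is positive definite. It commutes with $\Pi_i$ because $B_i$, $B_i^T$ and $D_i^TD_i$ do. Since $\dot\Phi=-B_i^T\Phi-\Phi B_i$, integration by parts gives

$$
B_i^TX_i+X_iB_i=-\int_0^1(1-t)\dot\Phi\,dt=\Phi(0)-\int_0^1\Phi\,dt .
$$

The last integral is at least $W_i$. ∎

The next theorem reduces the existence of a continuous design to a separate condition at each node.

**Theorem 6.** *Consider any family and any $\alpha\ge0$. If each $C_i$ has a $q_i$-completion $E_i$, then the following steps give a continuous design of orders $(q_1,\dots,q_N)$.*

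1. *Compute $r$ from Lemma 1, and $X_i$ from (7) and (8).*
2. *Put*
$$
P_i=(E_i\Pi_i)^\dagger,\qquad Q_i=C_i^\dagger+X_i^{-1}D_i^T,\qquad \Theta_i=I-Q_iC_i .
$$
3. *Put*
$$
N_i=E_i\Theta_iAP_i-(\alpha+1)(I-E_iP_i),\qquad L_i=E_i\Theta_iAQ_i,\qquad M_i=r_iE_iX_i^{-1}\Pi_i .
$$

*Conversely, if (5) holds for every $\omega$, then in every continuous design $P_i^T$ is a $q_i$-completion of $C_i$.*

*Proof.* The matrix $E_i\Pi_i$ has kernel $(\ker C_i)^\perp$, so its rank is constant. All the gains are therefore continuous. Moreover,

$$
\mathrm{im}\,P_i=\ker C_i,\qquad P_iE_iw=w\quad\text{for } w\in\ker C_i. \tag{10}
$$

In particular, $P_i(I-E_iP_i)=0$. By Lemma 5, the images of $X_i^{-1}\Pi_i$ and of $\Theta_i=\Pi_i-X_i^{-1}D_i^TC_i$ lie in $\ker C_i$. Hence the error

$$
e_i:=\hat x_i-x=P_iz_i-\Theta_ix
$$

lies in $\ker C_i$ at all times. Multiplying the state equation in (3) by $P_i$ and using (10), we get

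$$
\dot e_i=\Theta_iAe_i+r_iX_i^{-1}\Pi_i\sum_ja_{ij}(e_j-e_i).
$$

Since $e_i\in\ker C_i$, we also have $\Theta_iAe_i=(B_i-\alpha I-X_i^{-1}D_i^TD_i)e_i$.

Let $e=\mathrm{col}(e_1,\dots,e_N)$ and $V=\sum_ie_i^TX_ie_i$. Using $\Pi_ie_i=e_i$ and (9), we obtain

$$
\begin{aligned}
\dot V+2\alpha V
&=\sum_ie_i^T\big(B_i^TX_i+X_iB_i-2D_i^TD_i\big)e_i-e^T(\hat{\mathcal L}\otimes I_n)e\\
&\le\epsilon|e|^2-e^T\Xi e\ \le\ -\epsilon|e|^2 .
\end{aligned}
$$

Thus $e^{2\alpha t}V$ tends to zero exponentially, which proves (4). The remaining component $(I-E_iP_i)z_i$ of the observer state decays like $e^{-(\alpha+1)t}$, so the observer is also internally stable.

For the converse, fix $\omega$ and let $P_i^Tw=0$. Then

$$
w^T(\hat x_i-x)=w^T(Q_iC_i-I)e^{At}x(0).
$$

By (4), the row vector $w^T(Q_iC_i-I)e^{(A+\alpha I)t}$ tends to zero. By (5), its entries are exponential polynomials whose exponents have nonnegative real parts, so they vanish identically. Hence $w^T=w^TQ_iC_i$. If also $C_iw=0$, then $w^Tw=0$. Thus $P_i^T$ is injective on $\ker C_i$. ∎

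## IV. The Minimal Order

It remains to compute $\kappa$. For matrices of full row rank we abbreviate $\kappa(n,p)=\kappa(p,n,p)$, with $\kappa(n,0)=n$. Restricting a completion to matrices of the form $\mathrm{diag}\{C',1\}$ shows that

$$
\kappa(n,p)\ge\kappa(n-1,p-1). \tag{11}
$$

The main step is the following lemma. Its proof evaluates a completion on reflected copies of one sensor, and then applies methods from the vector field problem on spheres [16].

**Lemma 7.** *If $2\le p<n/2$ and $\kappa(n,p)\le n-1$, then $n=8$.*

*Proof.* Put

$$
q=n-1,\qquad k=n-p,\qquad s=q-k=p-1 .
$$

Then $1\le s\le k-1\le q-1$ and $2s<q$. Let $E$ be a $q$-completion on the $p\times n$ matrices of rank $p$.

*Step 1: a map into a Stiefel manifold.* Let $C_0=[\,0\ \ I_p\,]$ and $S=\mathrm{col}(I_k,0)\in\mathbb R^{n\times k}$. For a unit vector $v\in\mathbb R^n$, the columns of $H_vS$ form a basis of $\ker(C_0H_v)$. Hence

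$$
Z(v)=E(C_0H_v)\,H_vS\in\mathbb R^{q\times k}
$$

has full column rank. Since $H_{-v}=H_v$, we obtain a continuous map

$$
\psi:\mathbb P^q\to\mathrm{St}(q,k),\qquad \psi([v])=Z(v)\big(Z(v)^TZ(v)\big)^{-1/2}.
$$

Put $Z_0=E(C_0)S$ and $T_0=Z_0(Z_0^TZ_0)^{-1/2}$. If $v=Sw$ for a unit vector $w\in\mathbb R^k$, then $C_0H_v=C_0$ and $Z(v)=Z_0H_w$. Therefore

$$
\psi([Sw])=T_0H_w=H_{T_0w}T_0 . \tag{12}
$$

Because $\mathrm{St}(q,k)$ is $(s-1)$-connected, $\psi$ is homotopic to a map that sends $\mathbb P^{s-1}$ to $T_0$. That map factors through $\mathbb P^q_s$. Composing with the left inverse in Lemma 2(2) gives a stable map

$$
f:\mathbb P^q_s\to\mathbb P^{q-1}_s .
$$

Write $f^*u^j=\mu_ju^j$ for $s\le j\le q-1$, where $\mu_j\in\mathbb F_2$, and put $\mu_q=0$.

By (12), the restriction of $\psi$ to $\mathbb P^{k-1}$ is the linear embedding $[w]\mapsto[T_0w]$ followed by the reflection map of Lemma 2(2). A linear embedding of $\mathbb P^{k-1}$ pulls $u^{k-1}$ back to a nonzero class. Hence

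$$
\mu_{k-1}=1. \tag{13}
$$

*Step 2: Steenrod squares.* Apply $f^*$ to (2), noting that $u^q=0$ on $\mathbb P_s^{q-1}$. This gives

$$
\mu_j=\mu_{j+l}\qquad\text{whenever } s\le j<j+l\le q\text{ and }\tbinom jl\text{ is odd}. \tag{14}
$$

Choose $h$ with $2^h\le q<2^{h+1}$. Since $2s<q$, we have $s\le2^h-1$.

If $s\le j<2^h$, let $l$ be the largest power of two that divides $j$. Then $\binom jl$ is odd and $j+l\le2^h$. Repeated use of (14) gives $\mu_j=\mu_{2^h}$.

Next, $\binom{2^h-1}{l}$ is odd for all $0\le l\le2^h-1$. So (14) also gives $\mu_j=\mu_{2^h-1}$ for $2^h\le j\le\min\{q,2^{h+1}-2\}$.

Together with (13), this shows that $\mu_j=1$ for all $s\le j\le\min\{q,2^{h+1}-2\}$. Since $\mu_q=0$, we conclude that

$$
n=q+1=2^{h+1},\qquad \mu_s=\dots=\mu_{q-1}=1. \tag{15}
$$

*Step 3: the top cell.* Let $\iota:\mathbb P^{q-1}_s\to\mathbb P^q_s$ be the inclusion. Let $\beta$ be the stable class of the attaching map $S^{q-1}\to\mathbb P^{q-1}_s$ of the top cell. By the exact sequence of stable homotopy groups, a stable map $S^q\to\mathbb P^q_s$ of degree $d$ on the top cell exists if and only if $d\beta=0$.

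By (15), $f\iota$ induces the identity on mod 2 cohomology. It therefore induces an isomorphism on stable homotopy groups localized at 2. Since $\iota\beta=0$, some odd multiple of $\beta$ vanishes. Also, $q$ is odd, so the covering $S^q\to\mathbb P^q$ has degree two on the top cell, and $2\beta=0$. Hence $\beta=0$.

Lemma 2(3) now gives

$$
\rho(n)\ge n-s=k+1\ge n/2+2 .
$$

This fails for $n=16$, where $\rho(n)=9$. It also fails for $n=2^l$ with $l\ge5$, where $\rho(n)\le2l+2<n/2+2$. Since $n>2p\ge4$, only $n=8$ remains. ∎

We can now prove the main result.

*Proof of Theorem 3.* If $q_i\ge\kappa(m_i,n,p_i)$ for all $i$, then Theorem 6 gives a continuous design.

Conversely, suppose that a continuous design exists, and fix $i$. There is a real output matrix with $g$ rows that makes $A$ observable [20]. By (6), generic $p_j\times n$ matrices, $j\ne i$, are therefore jointly observable and have full row rank. Fix such matrices and pad them with zero rows to obtain $C_j$, $j\neq i$. Every $C_i$ of rank $p_i$ then gives a point of $\Omega_A$. By Theorem 6, $P_i^T$ is a completion on the set of all these $C_i$. Hence $q_i\ge\kappa(m_i,n,p_i)$.

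We turn to (a)–(d). The choice $E=I_n$ and a dimension count show that $n-p\le\kappa\le n$ in all cases.

(a) First let $n\notin\{4,8\}$. For $p\ge2$, Lemma 7 gives $\kappa=n$. For $p=1$, an $(n-1)$-completion restricted to unit row vectors would trivialize the tangent bundle of $S^{n-1}$. Since $n\ge3$, this contradicts Lemma 2(1).

Now let $n\in\{4,8\}$. The case just proved and (11) give $\kappa\ge n-1$. Let $J_1,\dots,J_{n-1}$ be the matrices of left multiplication by the imaginary units of the quaternions or octonions. If $c$ is the first row of the output matrix, then $c,cJ_1,\dots,cJ_{n-1}$ are nonzero and mutually orthogonal. Hence $E=\mathrm{col}(cJ_1,\dots,cJ_{n-1})$ is an $(n-1)$-completion.

(b) For a unit vector $b\in\mathbb R^{p+1}$, pad $I_{p+1}-bb^T$ with zeros to an $m\times n$ matrix. It has rank $p$ and depends only on $[b]\in\mathbb P^p$. Its kernel bundle is the sum of the tautological line bundle and a trivial bundle, so its total Stiefel–Whitney class is $1+u$ [21]. A $q$-completion gives a complementary bundle of rank $q-(n-p)$ with total class

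$$
(1+u)^{-1}=1+u+\dots+u^p .
$$

Since $u^p\neq0$, that rank is at least $p$. Thus $q\ge n$.

(c) The generalized cross product of the $n-1$ rows is a $1$-completion.

(d) Put $k=n-p\ge2$. Repeated use of (11), followed by (a), gives $\kappa(n,p)\ge\kappa(2k-1,k-1)=2k-1$.

Finally, the optimal completions in (a)–(c) are polynomial in the output matrix. The gains in Theorem 6 are then real analytic. ∎

If one insists on the order of [1], the design must in general switch between several continuous formulas. In the following case their least number can be found exactly. The lower bound is a cup product argument of the kind used by Smale [22].

**Theorem 8.** *Let $n\ge3$ be odd, let $A$ be cyclic and satisfy (5), and let $m_i=p_i=1$ for all $i$. The least number of open sets that cover $\Omega_A$, each carrying a continuous design of total order $N(n-1)$, is $N$.*

*Proof.* By Theorem 6, a nonempty open set carries such a design exactly when all the bundles $\ker C_i$ are trivial over it.

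Since $n$ is odd, $A$ has a real eigenvector $v$. Choose distinct unit row vectors $b_1,\dots,b_N$ with $b_lv=0$. Let $O_l$ be the set of points of $\Omega_A$ at which no $C_i/|C_i|$ equals $b_l$. Over $O_l$, each kernel bundle is pulled back from a sphere with one point removed, so it is trivial. At a point outside all the $O_l$, the $N$ normalized rows would be a permutation of $b_1,\dots,b_N$. Then $Cv=0$, contradicting observability. So $N$ sets suffice.

For the lower bound, let $N\ge2$ and fix $C_N$ with $(C_N,A)$ observable. Then $Y=(S^{n-1})^{N-1}\times\{C_N\}$ lies in $\Omega_A$. For $i<N$, let $\chi_i\in H^{n-1}(Y;\mathbb Q)$ be the Euler class of $\ker C_i$. It is twice the generator of the $i$th factor, so $\chi_1\cdots\chi_{N-1}\ne0$.

Suppose that $N-1$ open sets $O_i$ sufficed. Then $\chi_i$ vanishes on $Y\cap O_i$, and so lifts to $H^{n-1}(Y,Y\cap O_i;\mathbb Q)$. The product of these lifts lies in $H^*(Y,Y;\mathbb Q)=0$, a contradiction. ∎

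**Remark 9.** The lower bounds use only the output equation in (3) and the continuity of $P_i$. They remain valid if $z_i$ is generated by nonlinear or time-varying dynamics with unrestricted communication.

They also rule out good approximations. In the setting of Theorem 3, let $P_i$ be continuous with $q_i<\kappa(m_i,n,p_i)$. Then for some sensors there is an $x\ne0$ with $C_ix=0$ and $P_i^Tx=0$. At this plant state, $|\hat x_i-x|\ge|x|$ for every value of $z_i$.

**Remark 10.** If continuity is not required, the rows of $E_i$ can be any orthonormal basis of $\ker C_i$, chosen separately for each $\omega$. The formulas of Theorem 6 then give order $Nn-\sum_ip_i$, with gains that are bounded on every compact family.

The procedure of [1, Theorem 7] does not have this property. Take $\alpha>0$ and

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C_1=[\,\delta\ \ 1\,],\qquad C_2=[\,1\ \ 0\,].
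$$

For $\delta\ne0$, its pole placement step at node 1 must move a pole of size $O(\delta)$ to the left of $-\alpha$ through a coefficient of size $O(\delta^2)$. That gain is unbounded as $\delta\to0$, although the family is jointly observable for all $\delta$.

**Remark 11.** For scalar sensors, the obstruction is specific to networks. A single observable row $C$ always has the completion $\mathrm{col}(CA,\dots,CA^{n-1})$.

With several outputs, the classical observer is affected too. Let $N=1$, $2\le m=p\le n/2$ and $n\notin\{5,9\}$. Let $A$ be cyclic, satisfy (5) and have a real eigenvector $v$. Then the least order of a continuous design on $\Omega_A$ is $n-1$, rather than Luenberger's $n-p$. Indeed, $Cv\ne0$ on $\Omega_A$, so a constant $(n-1)\times n$ matrix with kernel $\mathbb Rv$ is a completion. Conversely, fix an observable first row and let the other rows vary in its orthogonal complement. This gives the lower bound $\kappa(n-1,p-1)=n-1$.

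## V. Conclusions

We have studied distributed observers of the form (3) whose gains depend continuously on the sensors. When the errors must decay faster than every plant mode, the attainable orders on a jointly observable family with constant ranks are determined by the bundles $\ker C_i$ alone. Neither the choice of the strongly connected graph nor jumps of the local unobservable subspaces affect them. On the family of all such sensors, and under (6), a node with fewer than $n/2$ independent outputs can save no state, except for one when $n=4$ or $n=8$.

For $n/2\le p\le n-2$ independent outputs, we have shown that order $n-p$ is impossible, but we have not determined the least order in general. By Theorem 3, what remains is the purely topological problem of computing $\kappa(n,p)$ in this range.
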